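\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{Hardness of Blind Reconstruction of Cyclic Codes under the LPN Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver that observes noisy codewords of an unknown binary cyclic code would like to find its generator polynomial. Existing methods test candidate factors through syndromes, since the optimal likelihood test is believed to be intractable. In this paper, we prove that for certain cyclic codes every efficient method fails, assuming that learning parity with noise (LPN), with a uniformly random matrix and constant noise, is hard for polynomial-size circuits. Fix a binary symmetric channel with crossover probability $0<p<1/2$, a positive rate $R$ below its capacity, and $0<\tau<1$. For infinitely many lengths $n$, we construct at least $2^{n^{1-\tau}}$ non-degenerate cyclic codes of rate $R+o(1)$. With unlimited computation, a single noisy codeword identifies which of them is in use, with negligible error. Under the LPN assumption, no polynomial-size circuit can distinguish any two of them from polynomially many noisy codewords, even if it knows the length and the synchronization. The codes are specially constructed, but the codewords and the noise are random, exactly as in the usual system model. Under the same assumption, it follows that the syndrome probabilities of these codes cannot be efficiently approximated within any polynomial factor, even on typical received words.
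\end{abstract}

\section{Introduction}

In \textit{blind reconstruction of channel codes}, a receiver sees a noisy encoded bitstream and has to work out which code produced it. The problem has been studied for convolutional codes~\cite{Filiol}, for linear block codes~\cite{Valembois,CluzeauFiniasz}, and recently through subspace codes~\cite{Singh}. For cyclic codes, methods are available both when the length is known~\cite{Chabot,Lee,EW} and when it is not~\cite{TCOMM,ZhouA,ZhouB}.

Cyclic codes appear to be a favourable case. The generator polynomial $g_0(X)$ divides $X^n+1$, which has at most $n$ irreducible factors. For odd $n$, it is therefore enough to decide, for each irreducible factor $f(X)$, between the following two cases.
\begin{enumerate}[(a)]
\item $f(X)$ divides $g_0(X)$.
\item $f(X)$ does not divide $g_0(X)$.
\end{enumerate}
Yardi and Vijayakumaran~\cite{YV} study the syndromes on which the existing methods base this decision. They argue, as does~\cite{ISIT}, that the optimal likelihood test is intractable. They also argue that the noisy syndrome distribution is intractable, because it involves a coset weight distribution.

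These arguments concern the exact evaluation of particular quantities. They leave open whether some other efficient test succeeds whenever the received data determine the code. The known NP-hardness results for code recognition~\cite{Valembois,BF} do not answer this question, since they use general linear codes and adversarial received words. The complexity of maximum likelihood code detection, and that of detection within subclasses of linear codes, are both posed as open problems in~\cite{BF}. NP-hardness results for symmetric objects, such as the Gale--Berlekamp code~\cite{RV} and cyclic lattices~\cite{Wan}, are also worst-case statements.

For a random linear code, hardness under random noise is precisely the learning parity with noise (LPN) assumption~\cite{BFKL}. For codes with cyclic structure, it is usually postulated separately, as in Ring-LPN~\cite{Lapin}. We know of no published work that derives hardness for cyclic codes on a fixed binary symmetric channel from unstructured LPN. We give such a derivation. Our contributions are the following.
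\begin{enumerate}[(1)]
\item For every binary symmetric channel with $0<p<1/2$ and every positive rate below capacity, we construct a large family of non-degenerate cyclic codes, each identifiable within the family from one noisy codeword. Under the LPN assumption, polynomially many noisy codewords give an efficient receiver only a negligible advantage in telling the codes apart (see Theorem~\ref{main}).
\item As tools, we construct a cyclic code that turns the channel into a nearly exact erasure channel with rare errors (see Theorem~\ref{inner}), and a cyclic code whose noise pattern carries a uniformly random LPN matrix (see Theorem~\ref{outer}).
\item Under the LPN assumption, we deduce that three tasks are hard on typical received data from these codes: the decision between (a) and (b), maximum likelihood code detection, and the approximation of syndrome probabilities (see Corollaries~\ref{cor1} and~\ref{cor2}).
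\end{enumerate}

Several ingredients are borrowed. Obtaining erasures from a binary symmetric channel by repetition goes back to Cr\'epeau and Kilian~\cite{CK}, and anti-concentration of channel noise is used for a related purpose by Agrawal et al.~\cite{Agrawal}. Our hashing argument follows the proofs of the Slepian--Wolf theorem~\cite{SW} and the leftover hash lemma~\cite{HILL}. Making uniform LPN vectors out of random sums is an idea of Lyubashevsky~\cite{Lyu}. The final amplification is Yao's XOR lemma~\cite{GNW}.

\textit{Organization:} Section~\ref{s:model} describes the model and the results we quote. Section~\ref{s:main} states the main theorem. The codes are built in Sections~\ref{s:inner}, \ref{s:outer}, and~\ref{s:family}. Section~\ref{s:app} gives the consequences for blind reconstruction, and Section~\ref{s:concl} concludes. The longer proofs are in the appendices.

\textit{Notation:} Vectors are written in boldface, and $\by(X)$ is the polynomial of $\by$. The Hamming weight of $\bw$ is $\wt(\bw)$, and $\pi(\bw)=\wt(\bw)\bmod 2$ is its parity. We write $\Tr$ for the trace to $\F_2$ and $h(\cdot)$ for the binary entropy function. Distance between distributions means total variation distance. Asymptotic notation refers to a parameter $k\to\infty$, which will be the LPN dimension. Implied constants may depend on $p$, $R$, and $\tau$. A quantity is \textit{negligible} if it is $O(k^{-a})$ for every constant $a$.

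\section{System model and preliminaries}
\label{s:model}

We use the model of~\cite{YV}. Let $C(n,g)$ denote the binary cyclic code with length $n$ and generator polynomial $g(X)$. The transmitter sends independent, uniformly chosen codewords of $C(n,g_0)$ over a binary symmetric channel, BSC($p$), with $0<p<1/2$ fixed. We reveal the length and the synchronization to the receiver, which can only make its task easier. It thus observes independent noisy codewords $\by_1,\ldots,\by_M$. A cyclic code is \textit{degenerate} if some nontrivial cyclic shift fixes all of its codewords. As in~\cite{YV}, the transmitter's code must be non-degenerate.

\subsection{Preliminaries}

\begin{definition}
Two sequences of distributions, indexed by $k$, are \textit{weakly indistinguishable} if, for every family of circuits of size polynomial in $k$, the two acceptance probabilities differ by $o(1)$. They are \textit{indistinguishable} if the difference is always negligible.
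\end{definition}

\begin{definition}
\label{lpn}
Let $\mathbf{s},\mathbf{a}_1,\ldots,\mathbf{a}_{200k}$ be independent and uniform in $\F_2^k$, and let $e_1,\ldots,e_{200k}$ be independent Bernoulli($\eta$) bits. The \textit{LPN assumption} states that, for every constant $0<\eta<1/2$, the list $(\mathbf{a}_i,\langle\mathbf{a}_i,\mathbf{s}\rangle+e_i)_{i\le 200k}$ is weakly indistinguishable from a uniformly random list.
\end{definition}

This is implied by the usual decisional LPN assumption against circuits~\cite{BFKL}, which allows polynomially many samples and requires a negligible advantage.

We regard a cyclic code as a translation-invariant subspace of $\F_2^{\Gamma}$, where $\Gamma$ is a cyclic group. A product of cyclic groups of pairwise coprime orders is cyclic, so we may describe our codes as arrays. Besides standard properties of BCH and Reed--Muller codes~\cite{MS}, we use four published results.

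\begin{fact}[Weil's bound {\cite[Thm.~5.38]{LN}}]
\label{weil}
If $Q$ is a power of two and $f\in\F_Q[X]$ has odd degree, then $|\sum_{x\in\F_Q}(-1)^{\Tr f(x)}|\le(\deg f-1)\sqrt{Q}$.
\end{fact}

\begin{fact}[Kolmogorov--Rogozin inequality \cite{Rogozin}]
\label{kr}
Suppose that each of $j$ independent real random variables gives probability at most $1-\lambda$ to every interval of length $1/3$. Then their sum gives probability $O(1/\sqrt{j\lambda})$ to every such interval, with an absolute implied constant.
\end{fact}

\begin{fact}[Yao's XOR lemma \cite{GNW}]
\label{xor}
Let $P_0$ and $P_1$ be weakly indistinguishable distributions on strings of polynomial length, and let $\sqrt{k}\le m'\le k$. Choose bits $a_1,\ldots,a_{m'}$ uniformly subject to $\sum_j a_j=a$, and draw one independent sample from each $P_{a_j}$. The distributions of the samples for $a=0$ and for $a=1$ are indistinguishable.
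\end{fact}

\begin{fact}[Abbe and Sandon {\cite[Thm.~1]{AS}}]
\label{rm}
Reed--Muller codes of lengths $2^l$, whose rates tend to a limit smaller than $1-h(p)$, have maximum likelihood block error probability at most $2^{-2^{\Omega(\sqrt{l})}}$ on BSC($p$).
\end{fact}

\section{Hardness of blind reconstruction}
\label{s:main}

\begin{theorem}
\label{main}
Fix $0<p<1/2$, $0<R<1-h(p)$, and $0<\tau<1$. For every large $k$, there are an odd length $n=k^{\Theta(1)}$ and a divisor $g f_1\cdots f_J$ of $X^n+1$, where $J\ge n^{1-\tau}$ and the $f_i$ are irreducible of equal degree, such that the codes
\[
C_T=C\Big(n,\;g\prod_{i\in T}f_i\Big),\qquad T\subseteq\{1,\ldots,J\},
\]
have the following properties on BSC($p$).
\begin{enumerate}[(a)]
\item Every $C_T$ is non-degenerate, has rate $R+o(1)$, and has a polynomial-time decoder with bit error probability $n^{-\Omega(1)}$.
\item There is an estimator which, for every $T$, recovers $T$ from one noisy uniform codeword of $C_T$ with error probability $n^{-\Omega(\log n)}$.
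\item Suppose that the LPN assumption holds. For any $T$ and $T'$, and any $M$ polynomial in $n$, the received sequences $\by_1,\ldots,\by_M$ for $C_T$ and for $C_{T'}$ are indistinguishable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

Parts (a) and (b) are unconditional. Some hardness assumption is needed for (c), because efficiently samplable distributions that are far apart and yet indistinguishable exist only if one-way functions do~\cite{Goldreich}.

The obstacle in proving the theorem is that a random matrix cannot simply be placed inside a cyclic code. The shifts of its rows typically span the whole space. We therefore keep the code fixed and let the \emph{channel noise} select the matrix. An inner code converts the noise into erasures. The unerased positions form random graphs, and each cycle in these graphs gives one linear equation. The long cycles give noisy equations with uniformly random coefficients.

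\subsection{Choice of parameters}

Let $Z=2\sqrt{p(1-p)}$ and $\rho=(1-p)/p$. For odd $w$, the error probability of a majority vote over $w$ channel uses is
\begin{equation}
\label{lambda}
\lambda(w)=\sum_{j\ge1\text{ odd}}\binom{w}{(w+j)/2}(Z/2)^{w}\rho^{-j/2}=\Theta\big(Z^w/\sqrt{w}\big).
\end{equation}
By the prime number theorem, we can choose primes
\[
b\sim\tfrac{967}{18}\log_2k,\qquad c\sim10\log_2k,\qquad \nu\sim\tfrac{2000}{\tau}\log_2k,\qquad l\sim\tfrac13\log_2\log_2k.
\]
Put
\[
L=\frac{2^{18b}-1}{2^{18}-1},\qquad N=2^\nu-1,\qquad r_0=2^l-1.
\]
Choose a prime $r_1$ such that $r=r_0r_1$ satisfies $Z^r=k^{-51+o(1)}$. Then
\begin{equation}
\label{sizes}
L=k^{967+o(1)},\qquad S:=LZ^{17r}=k^{100+o(1)},\qquad \omega:=17L\lambda(19r)=k^{-2+o(1)}.
\end{equation}
Finally, choose primes $m\in[100k,200k]$ and $m'\in[\sqrt{k},2\sqrt{k}]$ that do not divide $LN(4^c-1)$. This is possible because that product has $O(\log k)$ prime factors. We have not tried to make the exponents small.

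\begin{lemma}
\label{coprime}
For large $k$, the odd numbers $r_0$, $r_1$, $17$, $19$, $L$, $2^c-1$, $2^c+1$, $m$, $m'$, and $N$ are pairwise coprime.
\end{lemma}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

So that circuits can compute channel probabilities exactly, we round $p$ to $k$ bits in Sections~\ref{s:inner} and~\ref{s:outer}. The estimates there are uniform near $p$, and rounding changes an experiment on polynomially many bits by a distance of $2^{-\Omega(k)}$. We ignore such errors, along with the similar errors in sampling biased bits.

\section{An inner code that produces erasures}
\label{s:inner}

A \textit{block} is a binary array indexed by $\Z_r\times\Z_{17}\times\Z_{19}$. For $i\in\Z_{19}$, the \textit{row} $\mathbf{R}_i$ is the indicator of the positions with third coordinate $i$. For $j\in\Z_{17}$, the \textit{column} $\mathbf{K}_j$ is the indicator of the positions with second coordinate $j$. Rows have odd weight $17r$, and columns have odd weight $19r$. Let $\mathcal{G}$ be the code spanned by the rows and columns. It is a Gale--Berlekamp code~\cite{RV} with each bit repeated $r$ times.

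Let $\zeta\in\F_{2^{18}}$ have order $19$. For a block $\bw$, define
\[
\sigma(\bw)=\bw+\mathcal{G},\qquad u(\bw)=\sum_{(x,j,i)}w_{x,j,i}\,\zeta^i .
\]
Then $u(\mathbf{R}_i)=\zeta^i$ and $u(\mathbf{K}_j)=0$. Since $2$ is a primitive root modulo $19$, the only nontrivial binary relation among the $\zeta^i$ is that their sum is zero. Moreover, the sum of all rows equals the sum of all columns. Hence the kernel of $u$ on $\mathcal{G}$ is exactly the span of the columns.

Let $Q=2^{18b}$, and let $\Lambda$ be the subgroup of $\F_Q^*$ of order $L$. An \textit{inner word} is a family $\bw=(\bw_z)_{z\in\Lambda}$ of blocks. For an integer $d$ to be chosen, its \textit{hash} is
\[
H(\bw)=\Big(\sum_{z\in\Lambda}u(\bw_z)z^j\Big)_{j=1,3,\ldots,2d-1}\in\F_Q^d .
\]
The hash has $t=18bd$ bits. The \textit{inner code} is
\[
\mathcal{A}=\{\bw:\ \bw_z\in\mathcal{G}\text{ for all }z,\ H(\bw)=0\}.
\]
A translation of $\Z_r\times\Z_{17}\times\Z_{19}\times\Lambda$ multiplies each component of $H$ by a nonzero constant, so $\mathcal{A}$ is cyclic. Any single column of any block is a codeword of odd weight. To send a bit $a$, we transmit a uniform word of $\mathcal{A}_a=\{\bw\in\mathcal{A}:\pi(\bw)=a\}$.

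Let $\be$ be the BSC noise on an inner word. Complement each column of $\be$ that has a majority of ones, and call the result $\bar\be$. Let $\phi$ be the parity of the number of complemented columns, and put $q(\bar\be)=\PP[\phi=1\mid\bar\be]$. Knowing $\bar\be$ is equivalent to knowing $\sigma(\be_z)$ and $u(\be_z)$ for all $z$. Writing $P(u\mid\sigma)$ for the conditional distribution in one block of noise, define
\[
I=-\sum_{z\in\Lambda}\log_2P\big(u(\be_z)\mid\sigma(\be_z)\big).
\]
We call the noise \textit{open} if $I\le t$, and \textit{erased} otherwise. This depends only on $\bar\be$.

\begin{definition}
On input $a\in\F_2$, the \textit{ideal channel} draws $\be$. It outputs $(\bar\be,a+\phi)$ if the noise is open, and $(\bar\be,\bot)$ if it is erased.
\end{definition}

When $I$ is well below $t$, the hash determines $\bar\be$. When $I$ is well above $t$, the hash is almost uniform and the bit is lost. Intermediate values of $I$ are rare. The hash cannot detect complemented columns, and these cause the errors $\phi$.

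\begin{theorem}
\label{inner}
For large $k$ and any $\alpha_0\in[k^{-11},1/4]$, there is a choice of $d=O(S)$ with the following properties.
\begin{enumerate}[(a)]
\item The probability $\alpha=\PP[\mathrm{open}]$ satisfies $|\alpha-\alpha_0|\le k^{-24}$.
\item We have $\PP[\phi=1\mid\mathrm{open}]\le2\omega$. For every constant $K$, there is a constant $\eta\in(0,1/2)$ such that $\PP[q(\bar\be)\ge\eta\mid\mathrm{open}]\ge K\omega$ for all large $k$.
\item A randomized polynomial-size circuit converts the output of the ideal channel on input $a$ into a word whose distribution is within $k^{-24}$ of that of $\bv+\be$, with $\bv$ uniform in $\mathcal{A}_a$.
\item There is a function of the received word which, for every $\bv\in\mathcal{A}$, and except with probability $k^{-24}$, maps $\bv+\be$ to $\pi(\bv)+\phi$ if the noise is open and to $\bot$ if it is erased.
\end{enumerate}
\end{theorem}
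\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The function in (d) need not be efficient.

\section{An outer code that produces LPN samples}
\label{s:outer}

Let $F=\F_{4^c}$. Its multiplicative group is the direct product of subgroups $U$ and $V$ of orders $2^c-1$ and $2^c+1$. We view $\Z_m\times U\times V$ as the edge set of $m$ disjoint complete bipartite graphs.

Apply Theorem~\ref{inner} with $\alpha_0=\exp(-10^7\omega/2)/\sqrt{|U||V|}=k^{-10+o(1)}$. Define $\varepsilon$ by
\begin{equation}
\label{eps}
\alpha^2|U||V|=e^{-\varepsilon},\qquad\text{so that}\qquad \varepsilon=(1+o(1))10^7\omega=k^{-2+o(1)}.
\end{equation}
By Theorem~\ref{inner}(b), we can fix a constant $\eta$ with $\PP[q(\bar\be)\ge\eta\mid\mathrm{open}]\ge\varepsilon$.

If each edge of one graph is open independently with probability $\alpha$, the expected number of open cycles with $2\ell$ edges is
\begin{equation}
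\label{mu}
\mu_\ell=\frac{\alpha^{2\ell}}{2\ell}\prod_{i=0}^{\ell-1}(|U|-i)(|V|-i)\le\frac{e^{-\varepsilon\ell}}{2\ell}.
\end{equation}
The two sides have ratio $1-o(1)$ uniformly for $2\le\ell\le2/\varepsilon$. Thus $\mu=\sum_{\ell\ge2}\mu_\ell=\Theta(\log k)$. Put
\[
d'=\lfloor(\mu-0.02)m/(2c)\rfloor=O(k),\qquad \kappa=2cd'.
\]

The \textit{label} of the edge $(j,x,y)$ is $\psi(xy)$, where $\psi(z)=(z,z^3,\ldots,z^{2d'-1})$. Labels lie in $F^{d'}$, which has binary dimension $\kappa$. For $\theta=(\theta_1,\ldots,\theta_{d'})\in F^{d'}$, let $\langle\theta,\psi\rangle=\Tr\sum_i\theta_i\psi_i$. The \textit{outer code} consists of the words
\begin{equation}
\label{outerword}
(j,x,y)\longmapsto A_j(x)+B_j(y)+\langle\theta,\psi(xy)\rangle,
\end{equation}
where $\theta\in F^{d'}$ and the functions $A_j:U\to\F_2$ and $B_j:V\to\F_2$ are arbitrary. The word determines $\theta$ (see Lemma~\ref{bias}).

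The terms $A_j(x)$ and $B_j(y)$ cancel when (\ref{outerword}) is summed around a cycle. Each open cycle therefore gives one linear equation in $\theta$, possibly with an error. We chose $\kappa$ slightly below the expected number of cycles, so that $\theta$ is determined, but only with the help of the noisy equations.

Let $\mathcal{C}$ be the concatenated code. Its words assign a word of $\mathcal{A}$ to every edge in such a way that the parities form an outer codeword. For $\bw\in\mathcal{C}$, let $\vartheta(\bw)=\theta_1$. The code $\mathcal{C}$ is cyclic, and $\vartheta:\mathcal{C}\to F$ is a surjective $\F_2$-linear map. A translation whose component in $U\times V$ is $z\in F^*$ multiplies $\vartheta$ by $z$.

\begin{theorem}
\label{outer}
For $\beta\in F$, let $P_\beta$ be the distribution of a uniform word of $\vartheta^{-1}(\beta)$ after BSC($p$).
\begin{enumerate}[(a)]
\item There is an estimator which, for every $\bw\in\mathcal{C}$, recovers $\vartheta(\bw)$ from the noisy word with error probability at most $k^{-1+o(1)}$.
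\item Under the LPN assumption, $P_0$ and $P_\beta$ are weakly indistinguishable for every choice of $\beta=\beta(k)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\section{Construction of the code family}
\label{s:family}

Three further steps make the advantage negligible, produce many candidate factors, and raise the rate to $R$.

First, let $\mathcal{C}'=\mathcal{C}^{m'}$, with the copies indexed by $\Z_{m'}$, and put
\[
\vartheta'(\bw_1,\ldots,\bw_{m'})=\sum_j\vartheta(\bw_j).
\]

Second, let $\mathcal{B}$ be the narrow-sense binary BCH code of length $N$ designed to correct $\lfloor N/\nu^2\rfloor$ errors. Its dimension is at least $N-N/\nu$. Since $\nu$ is prime, $\mathcal{B}$ is the direct sum of the repetition code and minimal cyclic codes $\mathcal{B}_1,\ldots,\mathcal{B}_J$ of dimension $\nu$, with $J\ge N/(2\nu)$. Define
\[
C_T^\circ=\Big\{(\bw_j)_{j\in\Z_N}\in(\mathcal{C}')^N:\ (\vartheta'(\bw_j))_{j}\in\bigoplus_{i\notin T}F\otimes\mathcal{B}_i\Big\}.
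\]
Here $F\otimes\mathcal{B}_i$ is the $F$-linear span of $\mathcal{B}_i$. Every word of $C_T^\circ$ is constant along the direction $\Z_r=\Z_{r_0}\times\Z_{r_1}$. The length is
\[
n=17\cdot19\cdot r\,L\,m\,(4^c-1)\,m'N\le k^{1000}N.
\]

Third, let $\mathcal{E}$ be a punctured Reed--Muller code of length $r_0$, in its cyclic form, with rate $R+o(1)$. Such a code exists because consecutive orders differ in rate by $O(1/\sqrt{l})$. Let $\mathcal{E}_0$ be its even-weight subcode, so that $\mathcal{E}=\mathcal{E}_0\oplus\{\mathbf{0},\mathbf{1}\}$. Put
\begin{equation}
\label{final}
\mathcal{D}=\mathcal{E}_0\otimes\F_2^{\,n/(r_0N)}\otimes\mathcal{B},\qquad C_T=C_T^\circ\oplus\mathcal{D}.
\end{equation}
Thus $\mathcal{D}$ consists of the arrays whose lines along $\Z_{r_0}$ lie in $\mathcal{E}_0$ and whose lines along $\Z_N$ lie in $\mathcal{B}$. The sum is direct because $\mathbf{1}\notin\mathcal{E}_0$. Both summands are translation invariant, so $C_T$ is cyclic by Lemma~\ref{coprime}. These are the codes of Theorem~\ref{main}.

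\section{Application to blind reconstruction of cyclic codes}
\label{s:app}

\subsection{Testing a candidate factor}

\begin{corollary}
\label{cor1}
Suppose that the LPN assumption holds, and that the transmitter uses $C(n,g_0)=C_T$ for a uniformly random $T$. Consider a polynomial-size circuit that receives polynomially many synchronized noisy codewords. For any $i$, it decides whether $f_i(X)$ divides $g_0(X)$ correctly with probability at most $1/2$ plus a negligible amount. It outputs $g_0(X)$ with negligible probability.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{main}(c), replacing the input by noisy codewords of $C_\emptyset$ changes either success probability by a negligible amount. The input is then independent of $T$, so the success probabilities are at most $1/2$ and $2^{-J}$, respectively.
\end{IEEEproof}

The corollary covers every polynomial-time implementation of the methods in~\cite{TCOMM,ZhouA,ZhouB}, and every other efficient test. By Theorem~\ref{main}(b), the failure is not caused by a shortage of data.

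\subsection{Likelihoods and the syndrome distribution}

For a divisor $f(X)$ of $X^n+1$ and BSC noise $\be$, let
\[
W_f(\by)=\PP\big[\be(X)\bmod f(X)=\by(X)\bmod f(X)\big].
\]
This is the probability of the syndrome of $\by$ when $f(X)$ divides the true generator polynomial.

\begin{corollary}
\label{cor2}
Suppose that the LPN assumption holds. Let $\by$ be a noisy uniform codeword of $C(n,gf_1)$ or $C(n,gf_2)$, with the code chosen by a fair coin. No polynomial-size circuit does either of the following with probability at least $2/3$.
\begin{enumerate}[(a)]
\item Find the code under which $\by$ is more likely.
\item Approximate both $W_{gf_1}(\by)$ and $W_{gf_2}(\by)$ within a factor $n^a$, for any given constant $a\ge 0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The likelihoods are $L_i(\by)=W_{gf_i}(\by)/|C(n,gf_i)|$, and the two codes have the same size. By Theorem~\ref{main}(b), $\sum_{\by}\min(L_1(\by),L_2(\by))$ is negligible. The probability that the true code's likelihood is at most $n^{2a}$ times the other is bounded by $n^{2a}$ times this sum, so it is also negligible. Either circuit would therefore identify the code with probability $2/3-o(1)$, contradicting Theorem~\ref{main}(c).
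\end{IEEEproof}

Part (b) establishes, under the LPN assumption, a strong form of the intractability asserted in~\cite{YV}. Part (a) gives a conditional hardness result for maximum likelihood code detection~\cite{BF} with just two cyclic candidates.

\section{Conclusion}
\label{s:concl}

Under the LPN assumption, we showed that on every fixed BSC($p$) with $0<p<1/2$ there are families of cyclic codes that can be identified from one noisy codeword but cannot be identified efficiently from polynomially many. Hence no polynomial-time method can reconstruct cyclic codes whenever the received data permit it.

The result is asymptotic, with very large exponents, and the codes are designed for the given $p$. It does not apply to BCH codes or to random cyclic codes. The hidden factors have total degree at least $n^{1-\tau}$ but $o(n)$, and one bitwise decoder serves the whole family. We make no claim about block error probability. It remains open whether a constant fraction of the generator polynomial, or the length and the synchronization, can be hidden under the same assumption.

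\section*{Appendix A: Some properties of the parameters and the blocks}

\begin{IEEEproof}[Proof of Lemma~\ref{coprime}]
We have $\gcd(2^i-1,2^j-1)=2^{\gcd(i,j)}-1$. Hence $r_0$, $2^{18b}-1$, $4^c-1$, and $N$ are pairwise coprime, except that the middle two share the factor $3$. Since $L\equiv b\pmod{2^{18}-1}$, the number $L$ is divisible by neither $3$ nor $19$. The orders of $2$ modulo $17$ and $19$ are $8$ and $18$. So $17$ divides none of the four numbers, and $19$ divides only $2^{18b}-1$.

A prime divisor of $2^{18b}-1$, $4^c-1$, or $N$ either divides $2^{18}-1$ or is congruent to $1$ modulo $b$, $c$, or $\nu$. In the latter case it is $\Omega(\log k)$. The prime $r_1=(\log k)^{2/3+o(1)}$ is of neither kind, and it exceeds $r_0$. The remaining cases follow from the choice of $m$ and $m'$ and from $\gcd(2^c-1,2^c+1)=1$.
\end{IEEEproof}

Consider one block of noise, with values $\sigma$, $u$, and $\pi$. Let $\hat u(\sigma)$ be a most likely value of $u$ given $\sigma$. Put
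\[
p_\sigma=\PP[u\ne\hat u(\sigma)\mid\sigma],\qquad \iota=-\log_2P(u\mid\sigma),\qquad \lambda=\lambda(17r).
\]
By (\ref{lambda}) and (\ref{sizes}), $L\lambda=k^{100+o(1)}$.

\begin{lemma}
\label{block}
The following statements hold.
\begin{enumerate}[(i)]
\item Any guess of $u$ from $\sigma$, and any guess of $\pi$ from $\sigma$, is wrong with probability at least $\lambda$.
\item We have $\E\sqrt{p_\sigma}=O(Z^{17r})$ and $\E\iota=O(Z^{17r})$. Also, $0\le\iota\le O(r)$ always.
\item A sum of at least $L/2$ independent copies of $\iota$ lies in a given interval of length $x\ge1$ with probability at most $xk^{-50+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Reveal the noise block up to addition of $\mathbf{R}_0$. This determines $\sigma$. The two remaining possibilities differ in both $u$ and $\pi$. The best choice between them is a majority vote over $17r$ bits.

(ii) We first check that $\mathcal{G}$ has minimum weight $17r$. If a combination uses some but not all rows, it has weight at least $r$ in each of the $17$ columns. Otherwise it is a sum of columns.

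Since $P(\hat u\mid\sigma)\ge2^{-18}$,
\[
\sqrt{p_\sigma}\le\sum_{u\ne\hat u}\sqrt{P(u\mid\sigma)}\le2^9\sum_{u\ne u'}\sqrt{P(u\mid\sigma)P(u'\mid\sigma)}.
\]
Average over $\sigma$ and use subadditivity of the square root again. With $P(\bw)$ denoting the probability of the noise block $\bw$, we get
\[
\E\sqrt{p_\sigma}\le2^9\sum_{\bv\in\mathcal{G}\setminus\{0\}}\sum_{\bw}\sqrt{P(\bw)P(\bw+\bv)}
=2^9\sum_{\bv\in\mathcal{G}\setminus\{0\}}Z^{\wt(\bv)}=O(Z^{17r}),
\]
because $|\mathcal{G}|\le2^{36}$. By Fano's inequality, $\E\iota\le\E[h(p_\sigma)+18p_\sigma]=O(\E\sqrt{p_\sigma})$. Finally, $P(u\mid\sigma)\ge p^{323r}$ for every value that occurs.

(iii) If $u\ne\hat u$, then $\iota\ge1$. Hence $\PP[\iota\ge1]\ge\lambda$ by (i). By (ii), $\PP[\iota\le1/2]\ge1/2\ge\lambda$. Every interval of length $1/3$ misses one of these two ranges, so Fact~\ref{kr} applies.
\end{IEEEproof}

\section*{Appendix B: Proof of Theorem~\ref{inner}}

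\textit{Proof of (a):} Take the least $d\ge1$ with $\PP[I\le18bd]\ge\alpha_0$. Since $\E I=O(S)$, Markov's inequality gives $d=O(S)$. By Lemma~\ref{block}(iii), $I$ lies in any interval of length $18b$ with probability at most $k^{-49}$. This proves (a).

\textit{Proof of (b):} Fix the noise in one or two blocks. These blocks contribute $O(r)$ to $I$. By Lemma~\ref{block}(iii), the conditional probability of being open is therefore within $k^{-49}$ of $\alpha$, and so equals $(1+o(1))\alpha$. By Bayes' rule, conditioning on being open changes the probability of any event involving at most two given blocks by a factor $1+o(1)$. A union bound over the $17L$ columns now gives $\PP[\phi=1\mid\mathrm{open}]\le2\omega$.

Fix an odd constant $j$. The noise in the first column of a given block has weight $(19r-j)/2$ with probability
\[
\lambda_j=\binom{19r}{(19r-j)/2}(Z/2)^{19r}\rho^{j/2}.
\]
By (\ref{lambda}), $L\lambda_j=o(1)$, and $L\lambda_j\ge c_p\rho^{j/2}\omega$ for large $k$, where $c_p>0$ does not depend on $j$. By the second Bonferroni inequality, the conditional probability that some block has such a column is at least $(1-o(1))L\lambda_j$. This exceeds $K\omega$ if $j$ is large enough.

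Given $\bar\be$, the columns were complemented independently, each with probability at most $1/2$. For a column of the above weight, this probability is $1/(1+\rho^j)$. Adding independent bits that are one with probability at most $1/2$ cannot lower it. Hence $1/(1+\rho^j)\le q(\bar\be)\le1/2$, and any constant $\eta$ slightly below $1/(1+\rho^j)$ proves (b).

We need some preparation for (c) and (d). Generate the noise from independent blocks $\be_1,\ldots,\be_L$ and an independent uniform enumeration $\bz=(z_1,\ldots,z_L)$ of $\Lambda$, by placing $\be_i$ at $z_i$. Write
\[
\sigma_i=\sigma(\be_i),\qquad \bs=(\sigma_i)_i,\qquad \xi_i=u(\be_i)+\hat u(\sigma_i),\qquad D=\{i:p_{\sigma_i}\ge S^{-3}\}.
\]
Call the noise \textit{typical} if $|D|\le S^3$ and $\xi_i=0$ for all $i\notin D$. By Lemma~\ref{block}(ii), $\E|D|=O(S^{5/2})$, and the expected number of $i\notin D$ with $\xi_i\ne0$ is $O(S^{-1/2})$. So the noise is typical except with probability $k^{-50+o(1)}$.

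For $\bx\in\F_{2^{18}}^L$, put $H_\bz(\bx)=(\sum_ix_iz_i^j)_{j=1,3,\ldots,2d-1}$. When $|D|\le S^3$, the points $(z_i)_{i\in D}$ are within distance $S^6/L\le k^{-300}$ of independent uniform points of $\Lambda$.

\begin{lemma}
\label{collision}
Fix a set $D$ with $|D|\le S^3$, and let $(z_i)_{i\in D}$ be independent and uniform in $\Lambda$. Put $\gamma_0=k^{-383}$. Every nonzero $\bx$ supported in $D$ satisfies
\[
\PP[H_\bz(\bx)=0]\le2^{-t}+\gamma_0^{\wt(\bx)}.
\]
The sum of $\gamma_0^{\wt(\bx)}$ over all such $\bx$ is at most $k^{-80}$.
\end{lemma}
\begin{IEEEproof}
Let $f\in\F_Q[X]$ be nonzero, with only odd-degree terms and degree less than $2d$. Applying Fact~\ref{weil} to $f(X^{2^{18}-1})$ gives
\[
\big|\E_{z\in\Lambda}(-1)^{\Tr f(z)}\big|\le2d\sqrt{Q}/L=O(S/\sqrt{L})\le\gamma_0 .
\]
Expand the indicator of $H_\bz(\bx)=0$ in characters of $\F_Q^d$. The trivial character contributes $2^{-t}$. The expectation of each other character is a product of $\wt(\bx)$ averages of the above form. This proves the first claim. The sum in the second is at most $(1+2^{18}\gamma_0)^{|D|}-1\le k^{-80}$.
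\end{IEEEproof}

\begin{lemma}
\label{uniform}
Restrict the joint distribution of $(\bs,\bz,H(\be),\pi(\be))$ to the event that the noise is erased. The resulting measure is within $k^{-25+o(1)}$, in $\ell_1$ norm, of a measure under which $(H,\pi)$ is uniform and independent of $(\bs,\bz)$.
\end{lemma}
\begin{IEEEproof}
Let $D_0$ consist of the first $\lceil(\ln S)/\lambda\rceil=o(L)$ indices. Split $I=I_0+I_1$, where $I_0$ is the contribution of $D_0$. Put $\Delta=k^{25}$ and define the event
\[
\mathcal{F}=\{I_1\ge t+\Delta,\ \ |D|\le S^3,\ \ \xi_i=0\text{ for all }i\notin D_0\cup D\}.
\]
On $\mathcal{F}$ the noise is erased. If the noise is erased and $\mathcal{F}$ fails, then $I_0>\Delta$, or $|I_1-t|<\Delta$, or the noise is not typical. Lemma~\ref{block}(ii) gives $\E I_0\le k^{o(1)}$. By Markov's inequality and Lemma~\ref{block}(iii), these three events have total probability at most $k^{-25+o(1)}$. We may therefore restrict to $\mathcal{F}$ instead.

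Fix $\bs$ with $|D|\le S^3$. The blocks are still independent, and $\mathcal{F}$ now depends only on the blocks outside $D_0$. Let $\pi'$ be the parity of those blocks. Let $\boldsymbol{\xi}'$ be $(\xi_i)_i$ with the entries in $D_0$ set to zero. For $a\in\F_2$, put
\[
\mathsf{m}_a(\bx)=\PP[\mathcal{F},\ \boldsymbol{\xi}'=\bx,\ \pi'=a\mid\bs].
\]
This measure has total mass $|\mathsf{m}_a|\le1$, and it vanishes unless $\bx$ is supported in $D$. Since $I_1\ge t+\Delta$ on $\mathcal{F}$, all its values are at most $2^{-t-\Delta}$.

Let $\mathsf{m}_{a,\bz}$ be its image under $H_\bz$. For independent $(z_i)_{i\in D}$, Lemma~\ref{collision} gives
\[
\E\sum_{\mathbf{h}}\mathsf{m}_{a,\bz}(\mathbf{h})^2
=\sum_{\bx,\bx'}\mathsf{m}_a(\bx)\mathsf{m}_a(\bx')\,\PP[H_\bz(\bx+\bx')=0]
\le2^{-t}|\mathsf{m}_a|^2+2^{1-t-\Delta}.
\]
By the Cauchy--Schwarz inequality,
\[
\E\sum_{\mathbf{h}}\big|\mathsf{m}_{a,\bz}(\mathbf{h})-2^{-t}|\mathsf{m}_a|\big|\le2^{(1-\Delta)/2}.
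\]
Using the true distribution of $\bz$ adds $O(k^{-300})$. Now $H(\be)$ equals $H_\bz(\boldsymbol{\xi}')$ plus a function of $\bs$, $\bz$, and the blocks in $D_0$. So, at a cost of $O(k^{-300})$, we may replace $H(\be)$ by a uniform value independent of $\bz$, $\pi'$, and those blocks.

Finally, $\pi(\be)=\pi'+\pi_0$, where $\pi_0$ is the parity of the blocks in $D_0$. Given $\bs$, the bit $\pi_0$ is independent of $(\mathcal{F},\pi',\bz)$. By Lemma~\ref{block}(i),
\[
\E\big|\E[(-1)^{\pi_0}\mid\bs]\big|\le(1-2\lambda)^{|D_0|}\le S^{-2}.
\]
Hence we may also replace $\pi(\be)$ by an independent uniform bit.
\end{IEEEproof}

\textit{Proof of (c):} On input $(\bar\be,a')$, the circuit outputs $\bar\be$ plus a uniform word of $\mathcal{A}_{a'}$. On input $(\bar\be,\bot)$, it outputs $\bar\be$ plus a uniform word of $\mathcal{A}$. Since $\be+\bar\be\in\mathcal{A}_\phi$, the simulation is exact when the noise is open.

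Given $\be$, the word $\bv+\be$ is uniform among the words with the same block cosets and hash as $\be$ and with parity $\pi(\be)+a$. By Lemma~\ref{uniform}, its measures on the erased event for $a=0$ and $a=1$ differ by at most $k^{-25+o(1)}$. On that event, the circuit produces their average.

\textit{Proof of (d):} The received word $\by$ reveals the block cosets and the hash of $\be$. Call $\bx\in\F_{2^{18}}^L$ a \textit{candidate} if $x_i=\hat u(\sigma_i)$ for all $i\notin D$ and $\prod_iP(x_i\mid\sigma_i)\ge2^{-t+\Delta}$. There are at most $2^{t-\Delta}$ candidates. If exactly one has the observed hash, the decoder takes it to be $(u(\be_i))_i$, reconstructs $\bar\be$, and outputs $\pi(\by+\bar\be)$. Otherwise it outputs $\bot$. This rule does not depend on the enumeration of $\Lambda$.

If the noise is typical and $I\le t-\Delta$, the true vector is a candidate. By Lemma~\ref{collision}, another candidate has the same hash with probability at most $2^{-\Delta}+k^{-80}+k^{-300}$. Otherwise the output is $\pi(\bv)+\phi$. The remaining open noise patterns have probability at most $k^{-25+o(1)}$ by Lemma~\ref{block}(iii). By Lemma~\ref{uniform}, the probability that the noise is erased and some candidate has the observed hash is at most $2^{-\Delta}+k^{-25+o(1)}$. The total is below $k^{-24}$.
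\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{outer}}

The \textit{label of a cycle} is the sum of the labels of its edges. For $\theta\in F^{d'}$, write $\chi(x,y)=(-1)^{\langle\theta,\psi(xy)\rangle}$. Put $\gamma=k^{-7}$.

\begin{lemma}
\label{bias}
Let $\theta\ne0$. For independent uniform $x,x'\in U$ and $y,y'\in V$,
\begin{equation}
\label{four}
\E\big[\chi(x,y)\chi(x,y')\chi(x',y)\chi(x',y')\big]\le\gamma.
\end{equation}
In particular, the word (\ref{outerword}) determines $\theta$. If $\ell\ge2$ and the vertices of a cycle with $2\ell$ edges are given independent uniform names in $U$ and $V$, its label $\Psi$ satisfies $0\le\E(-1)^{\langle\theta,\Psi\rangle}\le\gamma$.
\end{lemma}
\begin{IEEEproof}
The expectation in (\ref{four}) equals $\E_{y,y'}(\E_x\chi(x,y)\chi(x,y'))^2$. We have $U=\F_{2^c}^*$, and $y^{2^c}=y^{-1}$ for $y\in V$. Hence $\chi(x,y)\chi(x,y')=(-1)^{\Tr f(x)}$, where the trace is now taken from $\F_{2^c}$ and $f$ has only odd-degree terms. For $j=2i-1$, the coefficient of $x^j$ is
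\[
\theta_i(y^j+y'^j)+\theta_i^{2^c}(y^{-j}+y'^{-j}).
\]
Fix $y$ and an index $i$ with $\theta_i\ne0$. This coefficient vanishes for at most $2j\le4d'$ values of $y'$. For all other $y'$, Fact~\ref{weil} bounds the absolute value of the average over $x$ by $2d'2^{c/2}/|U|$. The expectation is therefore $O(d'^2/2^c)\le\gamma$.

If $\langle\theta,\psi(xy)\rangle$ had the form $A(x)+B(y)$, the expectation would be $1$. So (\ref{outerword}) determines $\theta$.

Let $G$ be the matrix with entries $\chi(x,y)/\sqrt{|U||V|}$. Then $\E(-1)^{\langle\theta,\Psi\rangle}$ is the sum of the $\ell$th powers of the eigenvalues of $GG^{\mathsf T}$. These eigenvalues are nonnegative, and their squares sum to at most $\gamma$ by (\ref{four}).
\end{IEEEproof}

Draw independent inner noise on each edge. We call the resulting family of words $\bar\be$ the \textit{template}. From now on, a cycle means a cycle of open edges. A cycle with $2\ell$ edges is \textit{soft} if $\ell\ge1/\varepsilon$ and one of its edges has $q(\bar\be)\ge\eta$. Put $Z_\ell=\min(1,4\sqrt{\ell\omega})$.

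\begin{lemma}
\label{graph}
Except with probability $k^{-1+o(1)}$, the $m$ graphs together satisfy the following.
\begin{enumerate}[(i)]
\item The cycles are vertex-disjoint and contain at most $km/\varepsilon$ vertices.
\item The number of cycles is within $0.001m$ of $\mu m$.
\item The sum of $\log_2(1+Z_\ell)$ over all cycles is at most $0.003m$.
\item The number of soft cycles lies between $0.039m$ and $m$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider one graph. Call a cycle \textit{isolated} if it shares no vertex with another cycle. If a cycle with $2\ell$ edges is not isolated, there is an open path, possibly closed, that has both ends on the cycle and uses none of its edges. There are at most $2(|U||V|)^{(j-1)/2}$ paths with $j$ edges and given ends. Given that the cycle is open, this event has probability at most
\[
(2\ell)^2\sum_{j\ge1}2\alpha e^{-\varepsilon(j-1)/2}=O(\ell^2\alpha/\varepsilon).
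\]
By (\ref{mu}), the expected number of cycles that are not isolated is $O(\alpha/\varepsilon^3)=k^{-4+o(1)}$. The expected number of vertices on cycles is at most $\sum_\ell2\ell\mu_\ell\le1/\varepsilon$. Summing over the graphs and applying Markov's inequality gives (i).

For one graph, the expectation of the count in (ii) is $\mu$. That of the sum in (iii) is at most
\[
\sum_{\ell\ge2}\frac{e^{-\varepsilon\ell}}{2\ell}\,6\sqrt{\ell\omega}
\le3\sqrt{\omega}\int_0^\infty\frac{e^{-\varepsilon x}}{\sqrt{x}}\,dx<0.002
\]
by (\ref{eps}). A cycle with $\ell\ge1/\varepsilon$ is soft with probability at least $1-(1-\varepsilon)^{2/\varepsilon}\ge1-e^{-2}$. Counting only $\ell\le2/\varepsilon$, the expected number of soft cycles is at least
\[
(1-o(1))(1-e^{-2})e^{-2}(\ln2)/2>0.04 .
\]
It is at most $(\varepsilon/2)\sum_{\ell\ge1}e^{-\varepsilon\ell}\le1/2$.

Each of these three quantities is a sum over cycles of weights in $[0,1]$. Restrict the sums to isolated cycles. This changes their expectations by $o(1)$, and it does not change their values when (i) holds. Distinct isolated cycles are edge-disjoint, so each restricted sum has second moment at most $\mu+\mu^2=O(\log^2k)$. The $m$ graphs are independent. By Chebyshev's inequality, a total deviation of $0.0005m$ has probability $O((\log^2k)/k)$.
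\end{IEEEproof}

We will use the following symmetry in both parts of the proof. Draw the noise, and then rename the vertices by independent uniform permutations of $U$ and $V$ in each graph. The noise distribution is unchanged. Given a template satisfying Lemma~\ref{graph}(i), the names of the vertices on cycles are within distance
\begin{equation}
\label{names}
(km/\varepsilon)^2/|U|=k^{-2+o(1)}
\end{equation}
of independent uniform names. Note also that there are $k^{21+o(1)}$ edges. Applying Theorem~\ref{inner}(c) or (d) to all of them costs only $k^{-3+o(1)}$.

\textit{Proof of (a):} Apply Theorem~\ref{inner}(d) to each edge, and sum the resulting bits around every cycle. A cycle with label $\Psi$ yields $\langle\theta,\Psi\rangle$ plus an error bit.

Condition only on which edges are open before renaming, and suppose that (i)--(iii) of Lemma~\ref{graph} hold. The error bits are then independent of one another and of the names. On a cycle with $2\ell$ edges, the error probability is at most $4\ell\omega$, so the Bhattacharyya parameter is at most $Z_\ell$.

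Estimate $\theta$ from the cycle sums by maximum likelihood. By (\ref{names}), we may take the names to be independent. By Lemma~\ref{bias}, a fixed wrong value of $\theta$ then agrees with the true value on each cycle independently, with probability between $1/2$ and $(1+\gamma)/2$. The union--Bhattacharyya bound on the error probability is
\[
2^\kappa\prod_{\text{cycles}}\frac{(1+Z_\ell)(1+\gamma)}{2}
\le(1+o(1))\,2^{(\mu-0.02)m-(\mu-0.001)m+0.003m}=O(2^{-0.016m}).
\]
Adding the probabilities of the exceptional events proves (a).

\textit{Proof of (b):} Let $P_*$ be the channel output when every edge carries an independent uniform word of $\mathcal{A}$. Adding a fixed word of $\vartheta^{-1}(\beta)$ turns $P_0$ into $P_\beta$ and preserves $P_*$. So it suffices to show that $P_0$ and $P_*$ are weakly indistinguishable. By Theorem~\ref{inner}(c), it is enough to do so for the following two experiments, both of which use the ideal channel on every edge.
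\begin{itemize}
\item In the \textit{coded experiment}, the input is a uniform word (\ref{outerword}) with $\theta_1=0$.
\item In the \textit{uncoded experiment}, the input bits are independent and uniform.
\end{itemize}

In both experiments, given the template and the cycle sums, the bits on the open edges are uniform subject to those sums. In the coded case this holds because $A_j(x)+B_j(y)$ is uniform on the cut space of the open graph. Hence we need only generate the template and the cycle sums.

As $\theta_1=0$, we discard the first component of every label. Labels and $\theta$ then have binary dimension $\kappa'=\kappa-2c$, and Lemma~\ref{bias} still applies. We now describe a circuit that takes a list $(\mathbf{a}_i,b_i)_{i\le200k}$ as in Definition~\ref{lpn}.

\textit{Step 1: Sampling the noise.} Draw a template and a uniform renaming. Abort unless the cycles are vertex-disjoint, at most $200k$ are soft, and at most $\kappa'-k$ are not soft. By Lemma~\ref{graph}, with probability $1-o(1)$ at most $(\mu-0.038)m$ cycles are not soft. Since
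\[
\kappa'-(\mu-0.038)m\ge0.018m-4c\ge k,
\]
the probability of aborting is $o(1)$.

\textit{Step 2: Preparing the swaps.} List each soft cycle as $x_1,y_1,\ldots,x_\ell,y_\ell$, in an order fixed by the template. For $1\le i\le\lfloor\ell/4\rfloor$, its $i$th \textit{swap} exchanges the names of the vertices $x_{4i-2}$ and $x_{4i}$ throughout their graph. In terms of the names, this adds
\[
\delta_i=\sum_{j=4i-3}^{4i}\big(\psi(x_{4i-2}y_j)+\psi(x_{4i}y_j)\big)
\]
to the label of the cycle. The effects of different swaps add, and no other cycle is affected. Abort unless the following two conditions hold.
\begin{enumerate}[(1)]
\item For each soft cycle, the vectors $\delta_i$ span the label space over $\F_2$.
\item The labels of the cycles that are not soft are linearly independent over $\F_2$.
\end{enumerate}

To bound the probability of aborting, use (\ref{names}) to make the names independent. Different $\delta_i$ involve different vertices, so they are independent. For $\theta\ne0$, (\ref{four}) gives
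\[
\E(-1)^{\langle\theta,\delta_i\rangle}=\E_{x,x'}\big(\E_y\chi(x,y)\chi(x',y)\big)^4
\le\E_{x,x'}\big(\E_y\chi(x,y)\chi(x',y)\big)^2\le\gamma.
\]
Thus (1) fails for a given cycle with probability at most $2^\kappa((1+\gamma)/2)^{\lfloor\ell/4\rfloor}$. This is negligible, since $\ell\ge k^{2-o(1)}$ and $\kappa=O(k\log k)$.

For (2), expose the labels one at a time. The earlier labels span a subspace of codimension at least $k$. By Lemma~\ref{bias} and expansion in characters, the next label lies in that subspace with probability at most $2^{-k}+\gamma$. So (2) fails with probability at most $\kappa(2^{-k}+\gamma)=o(1)$.

\textit{Step 3: Inserting the LPN matrix.} Extend the labels in (2) to an ordered basis of the label space, with those labels first. None of them is among the last $k$ basis vectors. For the $i$th soft cycle, choose a target label whose last $k$ coordinates are $\mathbf{a}_i$ and whose other coordinates are fresh uniform bits. By linear algebra, choose uniformly among the sets of swaps that produce this label, and perform those swaps.

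The targets are independent and uniform. By (1), the map from sets of swaps to labels is a surjective affine map. Hence, given the template and the first renaming, the chosen sets of swaps are independent and uniform. The available swaps depend only on the template, and a uniform renaming followed by independent swaps is again uniform. So, up to the probability of aborting, the renamed template has exactly the right distribution.

\textit{Step 4: Producing the cycle sums.} Describe $\theta$ by its pairings with the basis vectors. Choose the first $\kappa'-k$ pairings uniformly, and regard the LPN secret $\mathbf{s}$ as the last $k$. Given the template, the cycles have independent error bits, whose probabilities the circuit can compute.

For a cycle that is not soft, the circuit knows $\langle\theta,\Psi\rangle$ and adds an error bit of the correct probability. For the $i$th soft cycle, $\langle\theta,\Psi\rangle$ is a known bit plus $\langle\mathbf{a}_i,\mathbf{s}\rangle$, and the required error probability $q$ lies in $[\eta,1/2]$. The circuit uses the known bit plus $b_i$ plus an independent Bernoulli$((q-\eta)/(1-2\eta))$ bit. It then fills the open edges uniformly subject to these cycle sums.

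Suppose that the input list consists of LPN samples. Then $\theta$ is uniform and independent of the renamed template, and all error bits have the correct distribution. The output is within $o(1)$ of the coded experiment.

Suppose instead that the list is uniform. The sums on the cycles that are not soft are independent and uniform, since they use distinct pairings of $\theta$. The bits $b_i$ make the sums on the soft cycles independent and uniform as well. The output is within $o(1)$ of the uncoded experiment.

A distinguisher for the two experiments thus gives an LPN distinguisher with the same advantage, up to $o(1)$.
\hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem~\ref{main}}

We use the codes in (\ref{final}). Since $N=k^{2000/\tau+o(1)}$ and $n\le k^{1000}N$, we have $J\ge N/(2\nu)\ge n^{1-\tau}$ for large $k$.

We first identify the generator polynomials. The map $\vartheta'$ gives an isomorphism of modules over the translation group,
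\[
C_\emptyset/C_T\cong\bigoplus_{i\in T}F\otimes\mathcal{B}_i.
\]
Each $\mathcal{B}_i$ is a copy of $\F_{2^\nu}$, on which the shift acts as multiplication by an element that generates this field over $\F_2$. Translations along $U\times V$ multiply by arbitrary elements of $F^*$. As $\gcd(2c,\nu)=1$, the product $F\otimes\F_{2^\nu}$ is a field, and the translations generate it as a ring. Hence $F\otimes\mathcal{B}_i$ is a simple module, and it corresponds to an irreducible factor $f_i$ of $X^n+1$ of degree $2c\nu$.

Let $g$ be the generator polynomial of $C_\emptyset$. Since $n$ is odd, $X^n+1$ is squarefree. It follows that the $f_i$ are distinct, that none divides $g$, and that $C_T$ has generator polynomial $g\prod_{i\in T}f_i$.

\textit{Proof of (a):} The code $\mathcal{D}$ has rate $R+o(1)$, and $C_T^\circ$ has rate at most $1/r=o(1)$.

A translation that fixes every word of $\mathcal{D}$ fixes every word of each of its three tensor factors. The second and third factors have rate above $1/2$, so they are non-degenerate. The first contains a simplex codeword, which has full period. Thus the translation is trivial, and $C_T$ is non-degenerate.

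Every line of a codeword of $C_T$ along $\Z_{r_0}$ lies in $\mathcal{E}$. Its component in $\mathcal{E}_0$ is the corresponding line of the $\mathcal{D}$-part of the codeword. Decode each such line by exhaustive search, in time $2^{O(r_0)}=k^{o(1)}$. Filling the punctured coordinate with a random bit multiplies the error bound of Fact~\ref{rm} by at most $1/(2p)$. Since $\nu=2^{O(l)}$, each line is wrong with probability $o(\nu^{-2})$.

Along any line in the direction $\Z_N$, these errors are independent. By the Chernoff bound and a union bound, BCH decoding of all such lines recovers the $\mathcal{D}$-part except with probability $n\exp(-\Omega(N/\nu^2))$. Subtract this part. What remains is a noisy word of $C_T^\circ$, and a majority vote along $\Z_r$ has bit error probability $\lambda(r)=k^{-51+o(1)}$.

\textit{Proof of (b):} Remove the $\mathcal{D}$-part as above, and let $(\bw_j)_{j\in\Z_N}$ be the $C_T^\circ$-part. Applying Theorem~\ref{outer}(a) to the $m'$ components of $\bw_j$ recovers $\vartheta'(\bw_j)$ except with probability $k^{-1/2+o(1)}=o(\nu^{-2})$. When the true $\mathcal{D}$-part is subtracted, these errors are independent over $j$ for each transmitted codeword. The code $F\otimes\mathcal{B}$ has the same minimum distance as $\mathcal{B}$, so it corrects all of them except with probability $\exp(-\Omega(N/\nu^2))$.

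The vector $(\vartheta'(\bw_j))_j$ is uniform in $\bigoplus_{i\notin T}F\otimes\mathcal{B}_i$. Output the set of indices $i$ at which its component is zero. This set equals $T$ except with probability $J2^{-2c\nu}=n^{-\Omega(\log n)}$.

\textit{Proof of (c):} For $\beta\in F$, let $P'_\beta$ be the distribution of a noisy uniform word of $\mathcal{C}'$ with $\vartheta'=\beta$. By Theorem~\ref{outer}(b), Fact~\ref{xor} applies to the pair $P_0,P_\beta$. It gives two indistinguishable distributions of noisy words of $\mathcal{C}'$. In one the transmitted word always has $\vartheta'=0$, and in the other it always has $\vartheta'=\beta$. Adding an independent uniform word of $\ker\vartheta'$ turns them into exactly $P'_0$ and $P'_\beta$. So $P'_0$ and $P'_\beta$ are indistinguishable. This holds for every sequence $\beta(k)$, and hence uniformly in $\beta$.

Now consider $M$ noisy codewords of $C_T$, and condition on all $MN$ values of $\vartheta'$. The received sequence consists of $MN$ independent samples from distributions $P'_\beta$, with independent uniform words of $\mathcal{D}$ added. All of these can be sampled by polynomial-size circuits. Replace the samples, one at a time, by samples from $P'_0$. There are polynomially many steps, so the acceptance probability of a polynomial-size circuit changes by a negligible amount. The final distribution does not depend on $T$, which proves (c).
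\hfill$\blacksquare$

\end{document}
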